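# Singular Configurations and Rigidity Preservation in Bearing-Only Formation Tracking over Arbitrary Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Existing analyses of bearing-rate damping need the formation to stay bearing rigid while it moves. This paper determines the sensing graphs on which that is possible, in every dimension $d\ge2$, for two or more leaders of which no three are collinear. The answer is given by an integer $\chi$, obtained by counting constraints, which is nonnegative exactly when a rigid configuration exists. The collision-free configurations at which rigidity is lost have codimension exactly $\chi+1$ if $0\le\chi\le2d-4$, and at least $2d-2$ if $\chi$ is larger. The rigid configurations form a nonempty connected set if and only if $\chi\ge1$. For affinely independent leaders and $k$-connected graphs with $k\ge2(d+1)/(d-1)$, the codimension is at least $(d-1)k-d$, which is sharp. Computing the exact codimension in general is NP-hard. These results yield a dichotomy for smooth Euler–Lagrange followers with a rigid target and known bounds on the model and the leaders' motion. If $\chi=0$, there is an open set of initial configurations from which no controller can approach the target without a collision or a loss of rigidity. If $\chi\ge1$, a static communication-free law achieves practical tracking, and avoids both events, from almost every initial state.

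**Index Terms**—Bearing-only formation, bearing rigidity, Euler–Lagrange systems, rigidity maintenance, singular configurations.

## I. Introduction

Bearing-only formation control coordinates a team of agents from line-of-sight directions. It rests on bearing rigidity [1] and localizability [2]: the bearings and the leaders fix the followers exactly when the follower block $\mathcal B_{ff}$ of the bearing Laplacian is positive definite. For constant-velocity leaders, this property is needed only at the target [3].

For accelerating leaders, the velocity error can be damped through bearing rates, and the available analyses then need $\mathcal B_{ff}\succ0$ along the trajectory. This is assumed in [4]. Song, Liu, and Feng [5] guarantee it for Euler–Lagrange (EL) followers that start near the target, and leave the relaxation of this restriction to future work. Their sequel [6] treats planar double integrators on graphs containing a Henneberg-type subgraph. Assuming no collisions, it acquires a rigidity margin after a prescribed time, and it observes that singular configurations may have to be crossed beforehand. Rigidity maintenance schemes [7], [8] forbid such crossings. These works raise a common question: on which graphs can rigidity be preserved all the way to the target?

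Rigidity theory has mostly addressed neighboring questions. Counting conditions decide whether generic configurations are rigid [9], [10], also with nongeneric pins in the plane [11]. The singular configurations of a minimally rigid bar framework are the zeros of one polynomial [12]. Components of the singular set of globally rigid bar frameworks are studied in [13]. Planar rigidity has been encoded by intersecting lines in 3-space, and the dimension of the resulting variety is known [14], [15]. For distinct lines and a rigid graph, however, the trivial motions already attain that dimension, so it does not determine the size of the singular set.

Three difficulties arise for a general graph.

- (C1) The singular set is defined by many dependent minors. Geometric incidence theorems can make it larger than a constraint count predicts.
- (C2) A predicted singularity may exist only at complex positions or at collisions.
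- (C3) The leaders have a fixed shape, which cannot be perturbed.

Table I compares this paper with the closest results. The contributions are as follows.

1) For leaders with no three collinear, a count $\chi$ gives the exact codimension of the singular set whenever that codimension is below $2d-2$ (Theorem 1). This range cannot be enlarged. It yields a polynomial-time test for connectedness of the set of rigid configurations.

2) For affinely independent leaders and sufficiently connected graphs, a sharp lower bound, linear in the connectivity, is obtained (Theorem 2). In the plane, it strengthens the Lovász–Yemini theorem on 6-connected graphs [9] from codimension at least one to codimension at least four. The exact codimension is NP-hard to compute (Theorem 3).

3) Under the assumptions of Section II, rigidity-preserving practical tracking from almost every initial state is possible if and only if $\chi\ge1$ (Theorem 4). Necessity holds even for centralized control, while sufficiency needs neither communication nor bearing rates.

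**TABLE I.** Treatment of rigidity along the trajectory

| Work | Graphs | Initial states | Rigidity |
|---|---|---|---|
| [4] | Localizable | Implicitly restricted | Assumed |
| [5] | Localizable | Near the target | Preserved |
| [6] | Henneberg-type subgraph, $d=2$ | All, assuming no collision | Acquired later |
| This paper | Localizable, $d\ge2$ | Almost all | Preservable iff $\chi\ge1$ |

Section II sets up the problem. Section III presents the results, Section IV gives examples, and Section V concludes. The three main lemmas are proved in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm. The pairing $x^Ty$ is bilinear, also over $\mathbb C$. Dimension means semialgebraic dimension over $\mathbb R$ and algebraic dimension over $\mathbb C$. The empty set has infinite codimension.

## II. Preliminaries and Problem Statement

### A. Model and Dynamics

Consider a set $\mathcal V$ of $n$ agents in $\mathbb R^d$, $d\ge2$, consisting of a leader set $\mathcal L$ and $n_f\ge1$ followers. The leaders translate with a common velocity $v_r(t)$. Each follower obeys

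$$M_i(p_i)\ddot p_i+C_i(p_i,\dot p_i)\dot p_i+G_i(p_i)=u_i. \tag{1}$$

The coefficients are smooth, $M_i$ is symmetric, and $\dot M_i-2C_i$ is skew symmetric. Known positive constants satisfy $m_1I\preceq M_i\preceq m_2I$, $\|C_i\|\le c_c\|\dot p_i\|$, and $\|G_i\|\le c_g$.

### B. Graph Theory and Formation Configuration

The sensing graph $\mathcal G=(\mathcal V,\mathcal E)$ is undirected, with neighbor sets $\mathcal N_i$. Let $e_{ij}=p_j-p_i$, $g_{ij}=e_{ij}/\|e_{ij}\|$, and $P_g=I-gg^T$. The matrix $\mathcal B_{ff}$ represents the quadratic form $\sum_{\{i,j\}\in\mathcal E}\|P_{g_{ij}}(q_j-q_i)\|^2$ on vectors $q$ that vanish on $\mathcal L$.

In the frame translating with the leaders, a configuration is a point of $\mathbb R^{dn_f}$. It is *collision-free* if all $n$ positions are distinct. A collision-free configuration is *rigid* if $\mathcal B_{ff}\succ0$, and *singular* otherwise. Denote these two sets by $\mathcal R$ and $\Sigma$.

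A *motion* of a collision-free $p$ is a vector $q$ that vanishes on $\mathcal L$ and for which $q_j-q_i$ is a multiple of $p_j-p_i$ on every edge. Thus $p\in\Sigma$ if and only if $p$ has a nonzero motion. Allowing complex follower positions and motions defines $\Sigma_{\mathbb C}$.

### C. Covers and Line Arrangements

Put $f(X)=d|X|-d-1$. Adapting [9], a *cover* is a family $\mathcal X=(X_0,\dots,X_r)$ of subsets of $\mathcal V$, each of size at least two, such that $\mathcal L\subseteq X_0$ and every edge lies in some member. It is *proper* if $X_0\ne\mathcal V$, and *thin* if any two members share at most one agent. Define the excess of a cover and the *surplus* of the graph by

$$\operatorname{ex}(\mathcal X)=\sum_{a=0}^rf(X_a)-f(\mathcal V),\qquad \chi=\min_{\mathcal X\text{ proper and thin}}\operatorname{ex}(\mathcal X). \tag{2}$$

Proper thin covers exist: take $X_0=\mathcal L$ together with the edges not contained in $\mathcal L$.

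In the spirit of [14], associate with each agent the line

$$\ell_i=\{(\lambda,\;q_i-\lambda p_i):\lambda\text{ a scalar}\} \tag{3}$$

in $(d+1)$-space. At a collision-free configuration no two of these lines are parallel. The lines $\ell_i,\ell_j$ meet exactly when $q_j-q_i$ is a multiple of $p_j-p_i$. Pairwise intersecting lines are concurrent or coplanar, and coplanar lines belong to collinear agents.

For a cover $\mathcal X$, set $z_0=0$ and $z_a=(\lambda_a,\tau_a)$. The incidences $z_a\in\ell_i$ for $i\in X_a$ say that $q$ vanishes on $X_0$ and that

$$q_i=\lambda_ap_i+\tau_a,\qquad i\in X_a,\quad a=1,\dots,r. \tag{4}$$

This is a linear system in $(q_i)_{i\notin X_0}$ and $z_1,\dots,z_r$. For its matrix $A_{\mathcal X}(p)$, the number of rows minus the number of columns is $\operatorname{ex}(\mathcal X)$. The left kernel $\Omega$ consists of the *stresses*. These are the families of loads $\omega_{ai}\in\mathbb C^d$, for $a\ge1$ and $i\in X_a$, such that

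$$\sum_a\omega_{ai}=0\ \ (i\notin X_0),\qquad \sum_i\omega_{ai}=0,\quad \sum_i\omega_{ai}^Tp_i=0\ \ (a\ge1). \tag{5}$$

Let $I_{\mathcal X}$ be the set of complex $(p,q,z)$ such that $p$ is collision-free, $(q,z)$ is a nonzero solution of (4), and $z_0,\dots,z_r$ are distinct. Let $\pi$ be the projection to $p$. On $I_{\mathcal X}$, two members of the cover that share an agent have different $\lambda_a$, by (3).

**Lemma 1:**

(i) If $p$ is collision-free and $\ker A_{\mathcal X}(p)\ne0$, then $p$ has a nonzero motion.

(ii) $\Sigma_{\mathbb C}$ is the union of the sets $\pi(I_{\mathcal X})$ over all proper thin covers.

(iii) Every cover has excess at least $\min\{\chi,0\}$. Every proper cover has excess at least $\min\{\chi,d-1\}$.

*Proof:* (i) A solution of (4) gives a motion $q$. If $q=0$, then every $z_a=0$, because $X_a$ contains two distinct positions.

(ii) Given a nonzero motion, let $z_1,\dots,z_r$ be the nonzero points where lines of neighbors meet. Put $X_a=\{i:z_a\in\ell_i\}$ for $a\ge0$. This cover is proper because $q\ne0$, and thin because the lines are distinct. The reverse inclusion is (i).

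(iii) Merging two members that share $t\ge2$ agents lowers the excess by $dt-d-1\ge d-1$. Repeated merging ends at a proper thin cover or at the cover $(\mathcal V)$, whose excess is zero. A proper cover needs at least one merger to reach $(\mathcal V)$. ∎

### D. Problem Statement

**Assumption 1:** There are at least two leaders, their positions are distinct, and no three are collinear.

**Assumption 2:** The target configuration $p^*$, with bearings $g_{ij}^*$, belongs to $\mathcal R$.

**Assumption 3:** $v_r$ is continuously differentiable, with known bounds $\|v_r\|\le\delta_v$ and $\|\dot v_r\|\le\delta_a$.

*Problem:* Determine the codimension of $\Sigma$. Characterize the graphs on which, from almost every initial state, the followers can attain arbitrarily small ultimate tracking errors without leaving $\mathcal R$.

## III. Main Results

### A. Codimension of the Singular Set

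At a point of $I_{\mathcal X}$, define a linear map on stresses by

$$\nu(\omega)=\Big(\sum\nolimits_a\lambda_a\omega_{ai}\Big)_{i\notin X_0}. \tag{6}$$

The first lemma below addresses (C1), and the second addresses (C2). Both keep the leaders fixed.

**Lemma 2:** Under Assumption 1, let $Z$ be an irreducible component of $\Sigma_{\mathbb C}$ of codimension $c\le2d-3$. Then there is a proper thin cover $\mathcal X$ such that $\pi(I_{\mathcal X})$ contains a dense open subset of $Z$. Moreover, at some point of $I_{\mathcal X}$ the map $\nu$ is injective and

$$\operatorname{ex}(\mathcal X)+1\le\dim\Omega\le c. \tag{7}$$

*Proof:* See Appendix A.

**Lemma 3:** Let Assumption 1 hold.

(i) If $\chi=0$, there is a real polynomial $D(p)$ that has no zero in $\mathcal R$ and has a real zero at which $\nabla D\ne0$.

(ii) If $1\le\chi\le2d-4$, then $\operatorname{codim}\Sigma\le\chi+1$.

*Proof:* See Appendix B.

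**Theorem 1:** Under Assumption 1, the following hold for every graph and every $d\ge2$.

(i) If $\chi<0$, then $\mathcal R$ is empty.

(ii) If $0\le\chi\le2d-4$, then $\operatorname{codim}\Sigma=\chi+1$.

(iii) If $\chi\ge2d-3$, then $\operatorname{codim}\Sigma\ge2d-2$.

*Proof:* If $\chi<0$, some system (4) has more unknowns than equations, and Lemma 1(i) applies.

Let $\chi\ge0$. By (7), every component of $\Sigma_{\mathbb C}$ has codimension at least $\min\{\chi+1,2d-2\}$. The real points of a complex variety have real dimension at most its complex dimension, so $\Sigma$ obeys the same bound.

Lemma 3(ii) gives the reverse inequality for $1\le\chi\le2d-4$. For $\chi=0$, the zero set of $D$ contains a smooth hypersurface outside $\mathcal R$. Collisions have codimension $d\ge2$, so an open part of this hypersurface lies in $\Sigma$. ∎

**Corollary 1:** Let Assumption 1 hold and $\chi\ge0$. The real algebraic set $\mathcal S=\mathbb R^{dn_f}\setminus\mathcal R$ has codimension exactly $\min\{d,\chi+1\}$. The set $\mathcal R$ is path connected if and only if $\chi\ge1$.

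*Proof:* The set $\mathcal S$ is the union of $\Sigma$ and the collision set, and $d\le2d-2$. The complement of an algebraic set of codimension at least two is path connected. If $\chi=0$, then $D$ takes both signs on the dense set $\mathcal R$ and never vanishes there. ∎

*Remark 1:* The condition $\chi\ge1$ can be tested in polynomial time. For an edge set $E$, let $\varrho(E)$ be the least value of $\sum_af(X_a)$ over families of sets, each of size at least two, that cover $E$. This Dilworth truncation is monotone, submodular, and polynomially computable [16, Ch. 48]. Let $\mathcal E_S$ be the set of edges incident to a follower set $S$. By Lemma 1(iii), $\chi\ge1$ holds exactly when

$$\varrho(\mathcal E_S)>d|S|\quad\text{for every nonempty follower set }S. \tag{8}$$

Checking (8) is a submodular minimization [16, Ch. 45].

*Remark 2:* Theorem 1 also covers leaderless frameworks. Declare the ends of one edge to be leaders. Then $\mathcal B_{ff}\succ0$ is equivalent to infinitesimal bearing rigidity, and affine invariance shows that fixing these two agents does not change the codimension. For $d=2$, rotating each $q_i$ by a right angle identifies motions with infinitesimal flexes of bar frameworks.

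### B. Singular Sets of Higher Codimension

The next lemma uses the random-ordering method that Villányi introduced for generic distance rigidity [17]. Here it is applied to families of lines in special position.

**Lemma 4:** Let $Y\subseteq\mathbb C^{2dn}$ be an irreducible variety of $n$-tuples of lines (3). Suppose its general member has no two parallel lines, and let $\Gamma$ be the intersection graph of that member. Assume that $\Gamma$ is $k$-connected and not complete, and that $k\ge2(d+1)/(d-1)$ or $n\le2k$. Then

$$\dim Y\le dn+2(d+1)-(d-1)k. \tag{9}$$

*Proof:* See Appendix C.

**Theorem 2:** Suppose there are at least two leaders and they are affinely independent. Let $\mathcal G^+$ be $\mathcal G$ with all edges between leaders added. If $\mathcal G^+$ is $k$-connected and $k\ge2(d+1)/(d-1)$, then

$$\operatorname{codim}\Sigma\ge(d-1)k-d. \tag{10}$$

For every such $d$ and $k$, some graph attains equality.

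*Proof:* First let all $n$ positions vary over $\mathbb C$, and drop the requirement that motions vanish on $\mathcal L$. The trivial motions, for which all lines are concurrent, form a space of dimension $d+1$.

Let $Z$ be a component of the set of collision-free configurations at which $\mathcal G^+$ has a nontrivial motion. Over a dense open part of $Z$, the motions form a vector bundle of rank at least $d+2$. Its closure $Y$ is irreducible, and the intersection graph $\Gamma$ contains $\mathcal G^+$.

If $\Gamma$ is not complete, then (9) and $\dim Z\le\dim Y-d-2$ give $\operatorname{codim}Z\ge(d-1)k-d$. If $\Gamma$ is complete, the lines are coplanar and all agents are collinear. Then $\operatorname{codim}Z\ge(d-1)(n-2)\ge(d-1)(k-1)$.

The affine group preserves the set just bounded and acts transitively on affinely independent leader placements. The bound therefore holds for each such placement. A nonzero motion vanishing on $\mathcal L$ is nontrivial, so (10) follows.

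For equality, take two large disjoint cliques, with the leaders in the first. Join them by $k$ disjoint edges between followers. The lines of these edges pass through a common point on a set of codimension $(d-1)k-d$. Dilating the second clique about that point is a motion. ∎

The next result shows that, unless P = NP, no efficiently computable count extends Theorem 1 to all codimensions.

**Theorem 3:** Fix $d\ge2$ and two distinct leader positions. Given $\mathcal G$ and an integer $c$, deciding whether $\operatorname{codim}\Sigma\le c$ is hard for the existential theory of the reals, and hence NP-hard.

*Proof:* Deciding whether a simple rank-three matroid is representable over $\mathbb R$ is complete for that theory [18]. Take such a matroid, with points $0,\dots,r$ and $N$ lines, including the two-point lines.

Create one agent for each matroid line. For each point $a$, form a clique $X_a$ from the lines through $a$ and $dN+3$ private agents. Let two private agents of $X_0$ be the leaders. We claim that $\operatorname{codim}\Sigma\le dN$ exactly when the matroid is representable.

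Given a representation, choose an affine chart containing all its points and in which no two of its lines are parallel. Embed the chart generically in $\mathbb R^{d+1}$ with $z_0=0$. By (3), this defines distinct positions for the $N$ line agents, different from those of the leaders. Every collision-free placement of the private followers then has the nonzero motion (4). Hence $\operatorname{codim}\Sigma\le dN$.

Conversely, configurations with a collinear clique have codimension greater than $dN$. If $\operatorname{codim}\Sigma\le dN$, some singular configuration therefore has no collinear clique. For a nonzero motion, the lines of each $X_a$ are then concurrent at a point $z_a$, and these points are not all equal.

Suppose $z_a=z_b$ with $a\ne b$. For a matroid point $e$ off the line $ab$, the distinct lines $\ell_{ae}$ and $\ell_{be}$ both contain $z_a$ and $z_e$. Hence $z_e=z_a$. Repeating the argument with the pair $a,e$ makes all the points equal, a contradiction.

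Thus the $z_a$ are distinct. Since the lines are distinct as well, three of these points are collinear exactly when the matroid prescribes it. A generic projection to the plane is a representation. ∎

### C. Rigidity-Preserving Tracking for EL Followers

Combine the bearing gradient of [3] with local velocity damping:

$$u_i=k_v\Big(k_p\sum_{j\in\mathcal N_i}(g_{ij}-g_{ij}^*)-\dot p_i\Big). \tag{11}$$

Let $x=p_f-p_f^*(t)$ be the stacked position error of the followers.

**Theorem 4:** Let Assumptions 1–3 hold, so that $\chi\ge0$.

(i) If $\chi=0$, there are a nonempty open set $\mathcal O\subset\mathcal R$ and a neighborhood of $p^*$ such that every continuous path from $\mathcal O$ to that neighborhood leaves $\mathcal R$.

(ii) If $\chi\ge1$, then for every $\varepsilon>0$ there are gains $k_p,k_v$ with the following property. For each admissible $v_r$ and almost every initial state of the followers, the solution of (1), (11) exists for all $t\ge0$, is collision-free, and satisfies

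$$\inf_{t\ge0}\lambda_{\min}(\mathcal B_{ff}(t))>0,\qquad \limsup_{t\to\infty}\,(\|x\|+\|\dot x\|)\le\varepsilon. \tag{12}$$

The gains depend only on $\varepsilon$, the target framework, and the known bounds.

*Proof:* For (i), take $\mathcal O=\{p\in\mathcal R:D(p)D(p^*)<0\}$ and a neighborhood of $p^*$ on which $D$ keeps its sign.

For (ii), write $v=\dot p_f$ and $\bar v_r=\mathbf 1_{n_f}\otimes v_r$, and stack the coefficients as $M,C,G$. Let

$$U(x)=\sum_{\{i,j\}\in\mathcal E}\big(\|e_{ij}\|-g_{ij}^{*T}e_{ij}\big),\qquad w=\nabla U.$$

Then $u=-k_v(v+k_pw)$, and $\|w\|\le\bar w$ for a constant $\bar w$. As in [3],

$$x^Tw\ge U\ge\sum_{\mathcal E}\frac{\|P_{g_{ij}^*}e_{ij}\|^2}{2\|e_{ij}\|}\ge\alpha(\|x\|)\|x\|,\qquad \alpha(s)=\frac{\lambda_{\min}(\mathcal B_{ff}^*)\,s}{2(\max\|e_{ij}^*\|+\sqrt2s)}. \tag{13}$$

The function $\alpha$ is increasing. Take $k_v\ge1$.

*Step 1: Velocity bound.* Skew symmetry gives

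$$\tfrac{d}{dt}\tfrac12v^TMv=-k_v\|v\|^2-k_vk_pv^Tw-v^TG.$$

Hence $v$ is bounded, uniformly over bounded sets of initial states. It also has an ultimate bound that depends on $k_p$ but not on $k_v$.

*Step 2: Avoidance of $\mathcal S$.* Fix a bounded set of initial states and a horizon $T$. The solutions stay in a compact set for as long as they exist in $[0,T]$. Away from collisions, the vector field is smooth in the state. Its divergence does not involve $w$, so it is bounded on that compact set. The flow Jacobians therefore have a positive lower bound.

Within a fixed ball, the $\rho$-neighborhood of a real algebraic set of codimension $c$ has volume $O(\rho^c)$ [19]. For $\mathcal S$, Corollary 1 gives $c=\min\{d,\chi+1\}\ge2$.

A solution that comes within $\rho$ of $\mathcal S$ by time $T$ is within $O(\rho)$ of it at the preceding time in $\{0,\rho,2\rho,\dots\}$. Pulling back these $O(1/\rho)$ neighborhoods shows that such initial states have measure $O(\rho^{c-1})$. Let $\rho\to0$, and then exhaust the initial states and horizons. Almost every solution exists for all time and stays in $\mathcal R$.

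*Step 3: Position error.* Put $y=x+Mv/k_v$. Since $\dot M=C+C^T$,

$$\dot y=-k_pw-\bar v_r+(C^Tv-G)/k_v.$$

Given $s>0$, choose $k_p$ with $k_p\alpha(s/2)\ge4(\sqrt{n_f}\delta_v+1)$. By Step 1, a sufficiently large $k_v$ ensures that eventually

$$\|y-x\|\le s/2,\qquad k_p\bar w\|y-x\|\le s/2,\qquad \|C^Tv-G\|\le k_v.$$

If $\|y\|\ge s$, then $\|x\|\ge\|y\|/2$, and (13) gives $y^T\dot y\le-\|y\|+s/2\le-s/2$. Hence $\|x\|\le2s$ eventually.

Choose $s$ so that this ball lies in a fixed compact neighborhood of the target inside $\mathcal R$. Together with Step 2, this proves the first part of (12).

*Step 4: Velocity error.* On that neighborhood, $h_1I\preceq\nabla^2U\preceq h_2I$ for constants $h_1,h_2>0$. The variable $\xi=v+k_pw$ satisfies

$$M\dot\xi+C\xi=-k_v\xi+k_p(M\dot w+Cw)-G.$$

The last two terms have an ultimate bound independent of $k_v$. Thus $\limsup\|\xi\|=O(1/k_v)$. The variable $\zeta=\dot x-\xi$ satisfies $\dot\zeta=-k_p(\nabla^2U)(\zeta+\xi)-\dot{\bar v}_r$. Therefore

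$$\limsup\|\dot x\|\le\frac{\sqrt{n_f}\delta_a}{k_ph_1}+O(1/k_v).$$

Choosing $s$ small, then $k_p$ large, and then $k_v$ large completes the proof. ∎

*Remark 3:* The margin in (12) depends on the trajectory, and the agents are points. Unlike in [5], the velocity error is only made ultimately small. Part (i) applies to every controller, whereas part (ii) makes no claim about the discontinuous law of [5].

## IV. Examples

### A. Graphs on Which Rigidity Cannot Always Be Preserved

With $m$ edges incident to followers, the cover by $\mathcal L$ and single edges gives $\chi\le(d-1)m-dn_f$. Every localizable graph in the plane with $m=2n_f$ therefore has $\chi=0$.

The same holds in $\mathbb R^3$ for two leaders joined by a path through two followers. That formation is singular when its four agents are coplanar. It cannot reach its target from the mirror image without leaving $\mathcal R$.

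### B. The Six-Agent Formation of [5]

This planar example has three noncollinear leaders and a triangle of followers, each seeing a different pair of leaders. Every set $X$ of at least two agents spans at most $2|X|-3$ edges, so $\varrho(\mathcal E_S)=|\mathcal E_S|$. For $|S|=1,2,3$, this equals $4,7,9$. Condition (8) holds, and Theorem 4(ii) applies.

### C. Sharpness of Theorem 1

One follower adjacent to three leaders has $\chi=2d-3$. If the leaders are not collinear, then $\Sigma$ is empty. The equality in Theorem 1(ii) thus fails at the first value outside its range. If the leaders are collinear, then $\Sigma$ has codimension $d-1$, so Assumption 1 cannot be dropped.

## V. Conclusion

For leaders with no three collinear, one count on the sensing graph gives the codimension of the singular configurations below $2d-2$. It also decides whether rigidity can be preserved during practical tracking from almost every initial state. For affinely independent leaders, sufficient connectivity gives a sharp bound on higher codimensions, although the exact value is NP-hard to compute. Open problems include explicit lower bounds on the transient margin and a corresponding count for collinear leaders.

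## Appendix A: Proof of Lemma 2

*Step 1: Stresses give normal vectors to $Z$.* By Lemma 1(ii), finitely many constructible sets $\pi(I_{\mathcal X})$ cover $Z$. One of them contains a dense open subset of $Z$. Choose $p$ in this subset so that:

- $Z$ is smooth at $p$;
- $A_{\mathcal X}$ has constant rank on $Z$ near $p$;
- agents that are collinear at $p$ are collinear throughout $Z$.

Fix $(p,q,z)\in I_{\mathcal X}$. Four collinear agents include at most two leaders, so their collinearity has codimension $2d-2>c$. Hence no four agents are collinear at $p$.

By constancy of rank, $(q,z)$ extends to a smooth family of solutions along $Z$. Differentiating (4) and pairing with a stress gives

$$\sum_{a,i}\lambda_a\omega_{ai}^T\dot p_i=0\qquad\text{for all }\dot p\in T_pZ.$$

Thus $\nu(\omega)$ is the restriction to $\mathcal V\setminus X_0$ of a covector annihilating $T_pZ$. Consequently,

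$$\dim\nu(\Omega)\le c-c_0, \tag{14}$$

where $c_0$ is the dimension of the space of annihilating covectors supported on $X_0$. If three distinct agents of $X_0$ are collinear at $p$, then one of them is a follower, and $c_0\ge d-1$.

Since $\dim\Omega=\operatorname{ex}(\mathcal X)+\dim\ker A_{\mathcal X}$, it remains to show that $\nu$ is injective.

*Step 2: A kernel element of minimal support.* Suppose $0\ne\omega\in\ker\nu$, and choose $\omega$ so that $\{(a,i):\omega_{ai}\ne0\}$ is minimal under inclusion. Let

$$W_a=\{i:\omega_{ai}\ne0\},\qquad W=\bigcup\nolimits_aW_a\setminus X_0.$$

Only nonempty $W_a$ are considered below. By (5), each has at least two agents. Call it a *bar* if it has exactly two. Each $W_a$ contains at most one agent of $X_0$. Let $t$ be the number of these sets that meet $X_0$.

At $i\in W$ we have $\sum_a\omega_{ai}=\sum_a\lambda_a\omega_{ai}=0$, with distinct $\lambda_a$. Hence $i$ lies in at least three sets $W_a$. If it lies in exactly three, its three loads are proportional.

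Also, $|W|\ge2$. Otherwise the single agent $i\in W$ would satisfy $q_i=\lambda_a(p_i-p_j)\ne0$ for three distinct $j\in X_0$, giving four collinear agents.

Let $\Omega'$ be the space of stresses supported within the support of $\omega$, and put $\beta=\dim(\Omega'\cap\ker\nu)\ge1$. By minimality, any single load in the support determines an element of $\Omega'\cap\ker\nu$. This gives three bounds.

- Always $\beta\le d$.
- If there is a bar, then $\beta\le d-1$, since its loads annihilate its direction.
- If some $i\in W$ lies in exactly three sets, all bars, then $\beta\le d-2$. Indeed, its loads annihilate three directions that are not all parallel.

*Step 3: Counting.* Keep only the equations (4) indexed by the support of $\omega$, and the unknowns occurring in them. Let $s$ be the dimension of the solution space. The restriction of $(q,z)$ shows that $s\ge1$, and

$$\dim\Omega'=\sum_af(W_a)-d|W|+s.$$

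Divide $f(W_a)$ equally among the agents of $W_a$. Each share is $(d-1)/2$ for a bar, and at least $(2d-1)/3$ otherwise. For $i\in W$, let $\sigma_i$ be its total share minus $d$.

Always $\sigma_i\ge(d-3)/2$. If the third case in Step 2 does not occur, then

$$\sigma_i\ge\min\{d-2,(2d-4)/3\}\ge(d-2)/2.$$

If there is no bar at all, then $\sigma_i\ge d-1$. Comparing with the bounds on $\beta$, in every case

$$\sigma_i\ge\tfrac12\max\{\beta-1,\;d-3\}.$$

Use the first of these two bounds for two agents of $W$, and the second for the others. With (14), this gives

$$c-c_0\ge\dim\Omega'-\beta\ge\frac{(|W|-2)(d-3)}2+\frac{t(d-1)}2+s-1. \tag{15}$$

*Step 4: The loads on $X_0$.* At $i\in W$, the relation $\tau_a=q_i-\lambda_ap_i$ gives $\sum_a\omega_{ai}\otimes(1,z_a)=0$. By (5), the sum of $\omega_{ai}\otimes(1,z_a)$ over all pairs $(a,i)$ is zero. Therefore

$$\sum_{a:\;W_a\cap X_0=\{j_a\}}\omega_{aj_a}\otimes(1,\lambda_a,-\lambda_ap_{j_a})=0. \tag{16}$$

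The points $z_a$ are distinct, so $t\ne1,2$. In (16), every $\lambda_a$ is nonzero. If $t=3$, the three vectors $(1,p_{j_a})$ therefore satisfy a linear relation with all coefficients nonzero. The agents $j_a$ are then either all equal, or distinct and collinear.

Four cases remain.

- If $t\ge4$, then (15) gives $c\ge2d-2$.
- If $t=3$ with distinct collinear agents, then $c_0\ge d-1$, so $c\ge5(d-1)/2\ge2d-2$.
- If $t=3$ with a single agent $j$, thinness gives $|W|\ge3$. Taking all $z_a$ equal to a point of $\ell_j$ gives further solutions, so $s\ge2$. Again $c\ge2d-2$.
- If $t=0$, thinness gives $|W|\ge4$. Taking all $z_a$ equal gives $d+1$ further dimensions of solutions, so $s\ge d+2$. Again $c\ge2d-2$.

In the first two cases the first term on the right of (15) is dropped. This is legitimate also for $d=2$, because every $\sigma_i\ge(\beta-1)/2\ge0$.

Each case contradicts $c\le2d-3$. Hence $\nu$ is injective. ∎

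## Appendix B: Proof of Lemma 3

Since $\chi\ge0$, Lemma 2 shows that $\Sigma_{\mathbb C}$ has no component of codimension zero. Call a proper thin cover *optimal* if its excess is $\chi$.

### Part (i)

For an optimal cover, $A_{\mathcal X}$ is square, and its determinant is not identically zero. For $a\ge1$, let $L_a$ be the affine space of configurations in which all agents of $X_a$ coincide. It is nonempty and defined over $\mathbb R$, because $X_a$ contains at most one leader. If $\bar p$ denotes the common position, then (4) has on $L_a$ the solution

$$q=0,\qquad z_a=(1,-\bar p),\qquad z_b=0\quad(b\ne a). \tag{17}$$

The determinant is thus nonconstant. Collisions have codimension at least two, so $\Sigma_{\mathbb C}$ has a component of codimension one.

Apply Lemma 2 to this component, and let $\mathcal X$ now be the cover it provides. By (7), this cover is optimal and $\Omega$ is spanned by one stress $\omega$. Put $D=\det A_{\mathcal X}$. By Lemma 1(i), $D$ has no zero in $\mathcal R$. Since $\nu(\omega)\ne0$, some $X_a$ has $\lambda_a\ne0$ and carries nonzero loads.

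We may assume that $\lambda_b\ne\lambda_a$ for all $b\ne a$. To arrange this, apply the projective map $z\mapsto z/(1-h(z))$, where $h$ is a small generic linear form. It preserves incidences and fixes every line through the origin. It therefore yields a nearby solution, with first coordinates $\lambda_b/(1-h(z_b))$. The corank remains one and the stress varies continuously.

Set $p'=p-q/\lambda_a\in L_a$. This scales each $X_b$ with $b\ne a$ by a nonzero factor and translates it. Hence (5) is unchanged, except that the last equation for $X_a$ disappears. That equation follows from the others, because the first two groups of equations in (5) give

$$\sum_b\lambda_b\sum_i\omega_{bi}^Tp_i=\sum_{b,i}\omega_{bi}^T(q_i-\tau_b)=0.$$

Thus $A_{\mathcal X}(p')$ has corank one, with left kernel spanned by $\omega$ and right kernel spanned by (17). By Jacobi's formula, the differential of $D$ at $p'$ is a nonzero multiple of $\sum_{i\in X_a}\omega_{ai}^Tdp_i$. At least two agents of $X_a$ are loaded, and one of them is a follower. The differential is therefore nonzero.

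So $D$ vanishes identically on $L_a$, while $\nabla D$ does not. Real points are Zariski dense in $L_a$, which proves (i).

### Part (ii)

Here $d\ge3$.

*Step 1: Ordering the agents.* For any optimal cover, we claim that the agents can be ordered, starting with those of $X_0$, so that each later agent lies in at most two members containing an earlier agent.

Try to build the order backward. If this fails, there is a nonempty $W\subseteq\mathcal V\setminus X_0$ in which every agent lies in at least three members containing another agent of $W\cup X_0$. Let $t$ be the number of members that meet both $W$ and $X_0$.

We use two elementary facts. First, $f(X)\ge(d-1)|X|/2$ for $|X|\ge2$. Second, merging members whose union contains a set $B$ lowers the excess by at least $\sum_af(X_a\cap B)-f(B)$.

If $t\ge3$, merge into $X_0$ all members having at least two agents in $W\cup X_0$. The excess drops by at least

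$$\tfrac{d-1}2(3|W|+t)-d|W|\ge2d-3>\chi.$$

It becomes negative, contradicting Lemma 1(iii).

If $t\le2$, the members having at least two agents in $W$ cover $W$, with at least $3|W|-2$ incidences. Thinness gives $3|W|-2\le|W|(|W|-1)$, so $|W|\ge4$. Merging these members lowers the excess by at least

$$\tfrac{d-1}2(3|W|-2)-f(W)=\tfrac{d-3}2|W|+2\ge2d-4.$$

The result is a proper cover of excess at most zero, again contradicting Lemma 1(iii). This proves the claim.

The ordering solves (4) recursively. Once the $\lambda_a$ are given, the first agent of $X_a$ determines $\tau_a$. The line of each agent outside $X_0$ then has to pass through at most two known points. With two such points,

$$p_i=(\tau_b-\tau_a)/(\lambda_a-\lambda_b).$$

With one, $p_i$ is free, and with none, $(p_i,q_i)$ is free. The positions of the followers in $X_0$ are also free. Hence $I_{\mathcal X}$ is isomorphic to a Zariski open subset of an affine space, on which $\pi$ is a rational map with real coefficients.

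*Step 2: A collision-free solution exists.* Start with $z_0=0$ and distinct lines through it for the agents of $X_0$. Place the remaining lines in order. Place each $z_a$ on the line of its first agent before proceeding to the next agent outside $X_0$. Maintain the following properties.

(a) A placed point lies on a placed line only when the cover prescribes it.

(b) Three placed points are collinear only if they lie on a placed line.

(c) Among the placed lines and the lines joining placed points, no two distinct lines are parallel.

(d) Placed points have distinct first coordinates.

When a point is placed on a line, only finitely many positions violate these properties. For (c), note that its direction from any fixed point off that line varies injectively.

A line with at most one prescribed point is chosen generically. A line with two prescribed points is their joining line, which has the form (3) by (d). It differs from all placed lines by (a) and thinness. It contains no third placed point by (b).

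The properties thus persist. By (c), the resulting configuration $p^0$ is collision-free.

*Step 3: Dimension.* Take a polynomial matrix with $\chi$ more rows than columns. Every component of the locus where it has a nonzero kernel has codimension at most $\chi+1$ [20]. Apply this to $A_{\mathcal X}$ at $p^0$. Then $\Sigma_{\mathbb C}$ has a component $Z$ of codimension at most $\chi+1\le2d-3$.

Lemma 2 provides an optimal cover $\mathcal X'$ such that $\pi(I_{\mathcal X'})$ contains a dense open subset of $Z$. The rational map of Step 1 for $\mathcal X'$ therefore has generic rank at least $\dim Z$. Real parameters are Zariski dense, so this rank is attained at a real point of $I_{\mathcal X'}$. The image of a real neighborhood of that point lies in $\Sigma$ and has dimension at least $\dim Z$. ∎

## Appendix C: Proof of Lemma 4

For any ordering of the agents, $\dim Y$ is the sum of the dimension increments of its successive coordinate projections. The increment at $i$ is at most the dimension of the family of lines having the same incidences with the earlier lines as $\ell_i$.

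Each neighbor of $i$ in $\Gamma$ determines a point on $\ell_i$ and a plane through $\ell_i$. Two neighbors are adjacent exactly when they share the point or the plane. Otherwise their lines are skew. If $B$ is the set of earlier neighbors, the increment is at most:

- $2d$, $d+1$, or $d$, when $|B|=0$, $|B|=1$, or $|B|\ge2$, respectively;
- $2$, if two members of $B$ have different points;
- $1$, if two members of $B$ share both the point and the plane;
- $1$, if $|B|\ge3$ and $B$ contains a skew pair.

In the third case, $\ell_i$ lies in the pencil spanned by the two lines. In the fourth, a point on neither skew line lies on at most one common transversal. A third line therefore meets at most a one-dimensional family of transversals.

Proceed by induction on $n$. Since $n\ge k+2$, the hypotheses give $k\ge2$. Call an agent *simplicial* if its neighbors are pairwise adjacent.

*Case 1: Some agent $i$ is simplicial.* If $\Gamma-i$ is not complete, it is still $k$-connected, since each of its separators also separates $\Gamma$. Place $i$ last. Its increment is at most $d$, and induction gives (9).

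If $\Gamma-i$ is complete, choose $j$ not adjacent to $i$. Place $i,j$ first, then $k$ neighbors of $i$, and then the rest. This gives

$$\dim Y\le4d+2+(k-1)+d(n-k-2),$$

which implies (9).

*Case 2: No agent is simplicial and $n<2k$.* Then $k\ge3$. Delete an agent outside some nonadjacent pair, and place it last. Its increment is at most one. The remaining graph is $(k-1)$-connected, is not complete, and has at most $2(k-1)$ vertices. Induction gives (9).

*Case 3: No agent is simplicial and $n\ge2k$.* Order the agents uniformly at random. Fix $i$, of degree $\Delta\ge k$, and two nonadjacent neighbors $j,j'$. The size $b=|B|$ is uniform on $\{0,\dots,\Delta\}$. Given $b$, the set $B$ is uniform.

Call a set of two neighbors *good* if their points differ. Call a set of $b\ge3$ neighbors *good* if it satisfies one of the two conditions for an increment of at most one. Every set containing $j$ and $j'$ is good.

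For a set $S$ of $b-1\ge1$ other neighbors, at least one of $S\cup\{j\}$ and $S\cup\{j'\}$ is good. This is clear for $b=2$. For $b\ge3$, suppose neither set contains a skew pair. Then each member of $S$ has the point of one of $j,j'$ and the plane of the other. Members of opposite types would be skew, so all members of $S$ share both point and plane. Both sets are then good.

The probability that $B$ is good, given $b\ge2$, is therefore at least

$$\left[\binom{\Delta-2}{b-2}+\binom{\Delta-2}{b-1}\right]\Big/\binom{\Delta}{b}=\frac b\Delta.$$

The expected value of $d$ minus the increment at $i$ is at least

$$\frac1{\Delta+1}\left[-d-1+\frac{2(d-2)}\Delta+(d-1)\sum_{b=3}^{\Delta}\frac b\Delta\right]=\frac{d-1}2-\frac{d+1}\Delta.$$

Put $\theta=(d-1)/2-(d+1)/k$. Summing over the agents gives $\dim Y\le dn-n\theta$. By hypothesis, $\theta\ge0$ or $n=2k$. In either case,

$$n\theta\ge2k\theta=(d-1)k-2(d+1),$$

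which proves (9). ∎
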